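# Efficient Mini-batch Estimation for Cox Models: A Three-Subject Update and Sharp Limits on the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cox models with expensive predictors are trained by stochastic gradient descent (SGD) on mini-batch partial likelihoods. The variance of the resulting estimator generally reaches the information bound only as the batch size grows. We determine how much of this loss is unavoidable for methods that, like plain SGD, carry only the parameter between steps.

If batches may be chosen using the observed times and event indicators, three subjects suffice. We give an explicit update whose iterates are asymptotically equivalent to the full maximum partial likelihood estimator. Two subjects do not suffice: their best worst-case efficiency is exactly $4\kappa/(1+\kappa)^2$, where $\kappa$ is the largest hazard ratio. No loss with bounded gradient in the predicted risks is uniformly efficient at any fixed batch size.

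For uniformly drawn batches of size $s$ and $E$ epochs, the best worst-case efficiency is of order $\min\{1,\delta s\min(s,\log 2E)\}$, where $\delta$ bounds the risk-weighted fraction still at risk at the end of follow-up. As $E\to\infty$, it tends to $\tanh^2\{2(s-1)\operatorname{artanh}\sqrt\delta\}$.

## 1 Introduction

The Cox model (Cox, 1972) is usually fitted by the maximum partial likelihood estimator (MPLE), which attains the semiparametric information bound (Begun et al., 1983). Each term of the partial likelihood involves everyone still at risk. When the relative risk is a neural network (Cox-NN), one gradient therefore requires evaluating the network on the whole cohort. The observed times and event indicators, in contrast, are cheap to store and sort.

A common remedy is to run SGD on the partial likelihood of a small batch (Tarkhan and Simon, 2020). Zeng et al. (2024) developed the statistical theory of the target of this algorithm, the mini-batch MPLE (mb-MPLE). They obtained a near-minimax rate for Cox-NN and asymptotic normality for Cox regression. They also found that mini-batching costs efficiency, that redrawing the batches recovers part of it, and that the bound is approached as the batch size grows. Their results leave open whether the cost belongs to this particular objective or to small batches as such.

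Other approaches enlarge either the batch or the state of the algorithm. Kvamme et al. (2019) compare each case with a few sampled controls, following the nested case-control design (Goldstein and Langholz, 1992). For the related contrastive losses, Ma and Collins (2018) obtain efficiency as the number of controls diverges. Blanchet et al. (2017) construct unbiased gradients from batches of unbounded random size. Closest to our positive result, Iashchinskaia and Gladin (2026) obtain first-order equivalence with the MPLE by learning shared normalizers for groups of risk sets. Their method uses sublinear auxiliary state and has a $\widetilde O(t^{-4/5})$ computational rate.

We study a fixed batch size with no learned auxiliary state. There are three contributions.

- **Three subjects suffice.** An update based on a case, a control and a slightly earlier case is fully efficient. Its mean approximates the full partial likelihood score at a dimension-free rate (Theorem 1). After $t$ steps on $n$ subjects, its squared distance from the MPLE is $O_p(t^{-1}+n^{-3/2}\log n)$ (Theorem 2).

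- **Neither pairs nor losses suffice.** We find the exact minimax efficiency of all two-subject updates (Theorem 3). We also show that an efficient update cannot come from differentiating a mini-batch loss with bounded gradient, whatever the fixed batch size (Theorem 4).

- **Uniform batches have an unavoidable cost.** We determine the minimax efficiency over all bounded unbiased updates. The answer holds up to universal constants for every batch size and number of epochs, and is exact in the limit of many epochs (Theorem 5).

Several ingredients are classical. The update combines a Mantel and Haenszel (1959) contrast with the harmonic mean identity (Newton and Raftery, 1994). Cancelling a normalizer with an auxiliary draw is an idea of Møller et al. (2006), and weighted partial likelihood scores were studied by Sasieni (1993). One lower bound uses Ramsey's theorem to obtain order invariance, as in Moran et al. (1985). The Chebyshev and complex-analytic arguments have counterparts in Wu and Yang (2019) and Polyanskiy et al. (2017).

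Section 2 sets up the problem. Section 3 presents the update, and Section 4 gives the lower bounds. Section 5 evaluates the formulas, and Section 6 discusses their scope. All proofs are in the Supplementary Material.

## 2 Background and Problem Setup

### 2.1 Cox Model and Information Bound

We observe i.i.d. triples $D_i=(X_i,T_i,\Delta_i)$, $i\le n$, where $T_i=\min(T_i^*,C_i^*)$ and $\Delta_i=1\{T_i^*\le C_i^*\}$. The hazard of $T^*$ given $X=x$ is $\lambda_0(u)\exp\{f_{\theta_0}(x)\}$, with $\theta_0\in\mathbb R^p$. Write $f_0=f_{\theta_0}$, $h_\theta=\nabla_\theta f_\theta$ and $h=h_{\theta_0}$. Cox regression is the case $f_\theta(x)=\theta^\top x$.

Let $Y(u)=1\{T\ge u\}$, $N(u)=\Delta1\{T\le u\}$ and $dM=dN-Ye^{f_0(X)}\lambda_0\,du$. For a function $a(u,x)$, put
$$\bar a(u)=\frac{\mathbb E[Y(u)e^{f_0(X)}a(u,X)]}{\mathbb E[Y(u)e^{f_0(X)}]}.$$
The efficient score is $\tilde\ell=\int\{h(X)-\bar h(u)\}\,dM(u)$. Its variance is the information $I=\int dI(u)$, where
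$$dI(u)=\mathbb E\big[Y(u)e^{f_0(X)}\{h(X)-\bar h(u)\}^{\otimes2}\big]\lambda_0(u)\,du .$$

We use the following assumptions.

- **(A1)** $T^*$ and $C^*$ are conditionally independent given $X$.
- **(A2)** $C^*\le\tau<\infty$ and $\mathbb P(T=\tau)>0$.
- **(A3)** $f_\theta(x)$ is infinitely differentiable in $\theta$. It and each derivative are bounded in $x$, locally uniformly in $\theta$. The matrix $I$ is nonsingular.

Let $\mathcal P$ be the set of all laws satisfying (A1)–(A3) with parameter $\theta_0$. Covariates may be discrete, and $\lambda_0$ need not be smooth.

### 2.2 Mini-batch Rules and Their Efficiency

Let $O_i=(T_i,\Delta_i)$ and $O=(O_1,\dots,O_n)$. A *rule of size $s$* draws, independently at each step, a set $B$ of at most $s$ subjects from a law depending only on $O$. It then updates
$$\theta\leftarrow\theta+\gamma_t\,g_{n,B}(\theta;(X_i)_{i\in B},O).$$
The measurable functions $g_{n,B}$ are arbitrary. Let $G_n(\theta)$ be the mean of $g_{n,B}$ over the draw of $B$. As in Zeng et al. (2024), the statistical target of the algorithm is the root of $G_n$.

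A rule is *regular* if, under every $P\in\mathcal P$,
$$\sqrt n\,G_n(\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(D_i)+o_p(1),\qquad \psi=\int\{a(u,X)-\bar a(u)\}\,dM(u)\in L^2(P),\tag{2.1}$$
for some $a$ that may depend on $P$. The influence function of every regular asymptotically linear estimator has this form (Tsiatis, 2006, Section 5.2).

Put $H=\mathbb E[\psi\tilde\ell^\top]$ and $\Omega=\mathbb V[\psi]$. The sandwich variance of the root is $H^{-1}\Omega H^{-\top}$, and we define
$$\operatorname{eff}(P)=\lambda_{\min}\big(I^{-1/2}H^\top\Omega^{-1}HI^{-1/2}\big)\in[0,1],\tag{2.2}$$
with value zero if $\Omega$ is singular. This is the efficiency relative to the MPLE for the least favorable linear contrast.

## 3 A Three-Subject Update

### 3.1 Statistical Properties for General Predictors

Suppose there are $d$ events. Let $X_{(l)}$ be the covariate of the $l$th event in time order, and let $\mathcal R_l$ be its risk set. Fix a window length $b$, for example $b=\lceil\sqrt n\rceil$. Each step makes three uniform draws:

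1. an event index $l$ from $\{b+1,\dots,d\}$;
2. a control $j$ from $\mathcal R_l$;
3. an earlier event index $k$ from $\{l-b,\dots,l-1\}$.

The update is
$$\hat\theta_{t+1}=\Pi_\Theta\Big[\theta+\gamma_t\,e^{f_\theta(X_j)-f_\theta(X_{(k)})}\big\{h_\theta(X_{(l)})-h_\theta(X_j)\big\}\Big]_{\theta=\hat\theta_t},\tag{3.1}$$
where $\Pi_\Theta$ is the projection onto a compact convex set $\Theta$. No update is made if $d\le b$.

Define $z_l(f)=|\mathcal R_l|^{-1}\sum_{j\in\mathcal R_l}e^{f(X_j)}$ and
$$w_l(f)=z_l(f)\cdot\frac1b\sum_{k=l-b}^{l-1}e^{-f(X_{(k)})}\quad(l>b),\qquad w_l(f)=0\quad(l\le b).$$
Let $\mathsf E_{l,\theta}$ denote the average over $\mathcal R_l$ with weights proportional to $e^{f_\theta}$. Averaging over the three draws gives $G_n=\frac n{d-b}U_n^w$, where
$$U_n^w(\theta)=\frac1n\sum_{l=1}^d w_l(f_\theta)\big\{h_\theta(X_{(l)})-\mathsf E_{l,\theta}h_\theta\big\}.$$
The full partial likelihood score $U_n$ is the same sum with every weight equal to one.

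The weights are close to one for a simple reason. Under the model, each case is drawn from its risk set with probability proportional to $e^{f_0}$. Hence $e^{-f_0(X_{(k)})}$ is conditionally unbiased for $1/z_k(f_0)$. The earlier case thus supplies the reciprocal of the risk-set normalizer.

**Theorem 1.** *Assume (A1) and $\sup f_0-\inf f_0\le\log\kappa$. Let $n\ge3$ and $\varrho_n^2=1/b+b\log n/n$. Then*
$$\mathbb E\Big[\frac1n\sum_{l=1}^d\{w_l(f_0)-1\}^2\Big]\le3\kappa^3\varrho_n^2,\tag{3.2}$$
$$n\,\mathbb E\|U_n^w(\theta_0)-U_n(\theta_0)\|^2\le12\kappa^3\varrho_n^2\sup_x\|h(x)\|^2.\tag{3.3}$$
*Moreover, for every dataset and every $f$ with $\sup f-\inf f\le\log\kappa$,*
$$\sum_{l=1}^d\{w_l(f)-w_l(f_0)\}^2\le C_\kappa\min_{c\in\mathbb R}\sum_{i=1}^n\{f(X_i)-f_0(X_i)-c\}^2,\tag{3.4}$$
*where $C_\kappa$ depends only on $\kappa$. If $\varrho_n\to0$, the rule is regular and $\operatorname{eff}(P)=1$ for every $P\in\mathcal P$.*

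**Remark 1.** The constants do not depend on the architecture, the number of parameters, the baseline hazard or the censoring law. By (3.2) and (3.4), the weights are close to one at any bounded network that fits $f_0$ well, even if that network depends on the data.

### 3.2 Convergence of the Iterates

**Theorem 2.** *Assume (A1)–(A3), $\varrho_n\to0$, and that $\theta_0$ is interior to $\Theta$. Suppose that either $f_\theta(x)=\theta^\top x$ or $\Theta$ lies in a sufficiently small fixed ball around $\theta_0$. Let $\tilde\theta_n$ maximize the full partial likelihood over $\Theta$. There is $\mu>0$ such that, for $\gamma_t=C/t$ with $C\ge2/\mu$, any starting point in $\Theta$, and any sequence $t=t_n$,*
$$\|\hat\theta_t-\tilde\theta_n\|^2=O_p\big(t^{-1}+\varrho_n^2/n\big).$$
*In particular, if $t_n/n\to\infty$, then $\sqrt n(\hat\theta_{t_n}-\theta_0)\to^dN(0,I^{-1})$.*

**Remark 2.** For Cox regression the convergence is global on $\Theta$. The number of passes through the data may diverge arbitrarily slowly. With $b=\lceil\sqrt n\rceil$, the second term is $O(n^{-3/2}\log n)$, and this choice of $b$ needs no knowledge of $P$.

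## 4 Limits of Mini-batch Estimation

### 4.1 Two Subjects

**Theorem 3.** *Consider Cox regression with $X\in[0,1]$, and let $\kappa=e^{|\theta_0|}$. Then*
$$\sup_{\text{regular rules of size }2}\ \inf_{P\in\mathcal P}\operatorname{eff}(P)=\frac{4\kappa}{(1+\kappa)^2}.$$

**Remark 3.** Whenever $\theta_0\ne0$, three is therefore the smallest batch size that permits full efficiency. The gap can be large. The guarantee for pairs tends to zero as $\kappa\to\infty$, while that for triples equals one.

### 4.2 Mini-batch Losses

A *loss rule* has
$$g_{n,B}=-\nabla_\theta\,\ell_{n,B}\big((f_\theta(X_i))_{i\in B};O\big),$$
where $\ell_{n,B}(\cdot\,;O)$ is continuously differentiable. We require its gradient to be bounded on compact sets, uniformly in $n$, $B$ and $O$. Neither convexity nor shift invariance is assumed. The class contains the mini-batch partial likelihood, the case-control loss, and their versions with bounded outcome-dependent weights.

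**Theorem 4.** *Consider Cox regression with $X\in[-1,1]^2$ and $\theta_0=(1,0)^\top$. For every $s$ there is $\beta_s<1$ such that every regular loss rule of size $s$ satisfies $\inf_{P\in\mathcal P}\operatorname{eff}(P)\le\beta_s$.*

**Remark 4.** The inefficiency occurs already for the coefficient of a randomized treatment. The proof shows that the expected value of an efficient loss would have the same level curves as a function containing the *logarithm* of the normalizer. In the family constructed there, a fixed batch yields only positive and negative integer powers of it. Update (3.1) needs just the reciprocal. It can be implemented by treating its exponential factor as a constant during backpropagation.

### 4.3 Uniformly Drawn Batches

We now return to the sampling scheme of Zeng et al. (2024), for Cox regression on $[0,1]^p$. A *kernel* is a measurable function $g(\theta;D_1,\dots,D_s)\in\mathbb R^p$ that is bounded for each $\theta$ and symmetric in the $D_i$. It must have mean zero under every Cox law with parameter $\theta$. It may use the actual times and covariates in any way, and it need not be a gradient.

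Write $g=g(\theta_0;\cdot)$ and $\psi(D_1)=s\,\mathbb E[g\mid D_1]$. In each of $E$ epochs, partition the sample afresh at random into batches of size $s$, and average $g$ over all batches used. The covariance between two epoch averages is the variance of the complete U-statistic. Thus $n$ times the variance of the overall average tends to
$$\Omega_E=(1-E^{-1})\,\mathbb V[\psi]+E^{-1}s\,\mathbb V[g].$$
Define $\operatorname{eff}_E(g,P)$ by (2.2), with $\Omega_E$ in place of $\Omega$. For the mini-batch partial likelihood score, $E=1$ and $E=\infty$ give the fixed-batch and stochastic-batch variances in Theorem 3 of Zeng et al. (2024).

Let $r(x)=e^{f_0(x)}/\max_{[0,1]^p}e^{f_0}$ and $m(u)=\mathbb E[Y(u)r(X)]$. At $\theta_0=0$, $m(u)$ is the fraction at risk. Set
$$\mathcal P_\delta=\{P\in\mathcal P:m(\tau)\ge\delta\},\qquad e^*(s,E,\delta)=\sup_g\inf_{P\in\mathcal P_\delta}\operatorname{eff}_E(g,P).$$

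**Theorem 5.** *Let $p=1$. For all $\theta_0\in\mathbb R$, $\delta\in(0,1)$ and integers $s\ge2$, $E\ge1$,*
$$e^*(s,E,\delta)\asymp\min\big\{1,\ \delta s\min(s,\log2E)\big\},\tag{4.1}$$
*with universal constants, and*
$$\sup_{E<\infty}e^*(s,E,\delta)=\lim_{E\to\infty}e^*(s,E,\delta)=\tanh^2\big\{2(s-1)\operatorname{artanh}\sqrt\delta\big\}.\tag{4.2}$$
*The kernels that achieve these guarantees achieve them in every dimension $p$. The kernel for (4.1) does not depend on $\delta$.*

**Remark 5.** A guarantee of constant order requires, and is achieved by, a batch size of order $\max\{\delta^{-1/2},(\delta\log2E)^{-1}\}$. Additional epochs substitute for batch size only logarithmically.

**Remark 6.** At $\theta_0=0$, the mb-MPLE has $\psi=\int W(m)(X-\bar h)\,dM$ with
$$W(m)=\mathbb E\frac{K}{K+1}=1-\frac{1-(1-m)^s}{sm},\qquad K\sim\operatorname{Bin}(s-1,m).$$
It also satisfies $s\mathbb V[g]=H$ (Zeng et al., 2024, Theorem 2), so its efficiency is at least $W(\delta)$.

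Put $w=W(\delta)/W(1)$. Placing a small hazard in two periods with $m$ near $1$ and near $\delta$ shows that its worst-case efficiency is at most $4w/(1+w)^2$. By Lemma 1 below, this value is reached as $E\to\infty$. The worst case is therefore of order $\min(1,\delta s)$ for every $E$. At $\theta_0=0$, no kernel improves on the mb-MPLE by more than a factor of order $\log2E$.

## 5 Numerical Illustration

The table evaluates the closed forms above and involves no simulation. Entries are worst-case efficiencies at $\theta_0=0$ and $\delta=0.01$, in the limit of many epochs.

| Batch size $s$ | 2 | 8 | 16 | 32 | 128 |
|---|---|---|---|---|---|
| mb-MPLE | 0.039 | 0.145 | 0.264 | 0.443 | 0.847 |
| Best kernel, uniform batches | 0.039 | 0.786 | 0.990 | >0.999 | >0.999 |

By (4.1), approaching the second row can require exponentially many epochs. The three-subject update has efficiency one whenever the number of passes diverges.

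## 6 Discussion

The efficiency loss of mini-batch Cox estimation can be removed at batch size three. Doing so requires choosing batches from the outcomes and using an update that is not the gradient of a loss.

The results have limits. The three-subject update relies on correct specification, and under misspecification its target can differ from that of the MPLE. Its per-step variance can be large when $\kappa$ is large, and we have not studied its finite-sample performance. For nonlinear predictors, Theorem 2 is local and requires nonsingular information, so it does not settle global optimization of Cox-NN.

The lower bounds are worst-case statements that use the covariate-dependent censoring allowed by (A1). Theorem 5 also uses rare events, and it takes the worst case before letting $E\to\infty$. None of the lower bounds applies to methods that learn auxiliary normalizers or a baseline hazard.

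# Supplementary Material

## S1 Notation

Let $\mathcal H_l$ be generated by all covariates, the time of the $l$th event (infinite if $l>d$), and the observed history strictly before that time. We use the defining property of the partial likelihood (Cox, 1975): on $\{l\le d\}$,
$$\mathbb E[\varphi(X_{(l)})\mid\mathcal H_l]=\mathsf E_{l,\theta_0}\varphi\quad\text{for every bounded }\varphi.\tag{S1}$$
Terms with $l>d$ are set to zero. For fixed $f$, the weight $w_l(f)$ is $\mathcal H_l$-measurable.

We also use the classical facts (Andersen and Gill, 1982) that
$$\sqrt n\,U_n(\theta_0)=n^{-1/2}\sum_i\tilde\ell(D_i)+o_p(1),\qquad \hat I:=\frac1n\sum_l\mathsf{Cov}_{l,\theta_0}(h,h)\to^pI.\tag{S2}$$
The Chebyshev polynomial of degree $k$ is denoted by $\mathsf T_k$.

## S2 Proof of Theorems

### S2.1 Proof of Theorem 1

The weights are invariant under shifts of $f$, so assume $1\le e^{f_0}\le\kappa$. Write $z_l=z_l(f_0)$ and $w_l=w_l(f_0)$. By (S1), the variables $\zeta_k=e^{-f_0(X_{(k)})}-1/z_k$ are martingale differences, and $|\zeta_k|\le1$. For $b<l\le d$,
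$$w_l-1=z_l\Big\{\frac1b\sum_{k=l-b}^{l-1}\zeta_k+\frac1b\sum_{k=l-b}^{l-1}\Big(\frac1{z_k}-\frac1{z_l}\Big)\Big\}.$$

The first average has second moment at most $1/b$. The second is bounded in absolute value both by $1$ and by $\sum_{k=l-b}^{l-1}|z_k-z_{k+1}|$, so its square is at most this sum. Since the risk sets are nested,
$$|z_k-z_{k+1}|\le\kappa\frac{|\mathcal R_k|-|\mathcal R_{k+1}|}{|\mathcal R_k|}\le\kappa\log\frac{|\mathcal R_k|}{|\mathcal R_{k+1}|}.$$
These increments sum to at most $\kappa\log n$, and each belongs to at most $b$ windows. Including the first $b$ events, the left side of (3.2) is at most
$$\frac bn+\frac{2\kappa^2}b+\frac{2\kappa^3b\log n}n\le3\kappa^3\varrho_n^2.$$

The terms $(w_l-1)\{h(X_{(l)})-\mathsf E_{l,\theta_0}h\}$ are also martingale differences. Their orthogonality gives (3.3). If $\varrho_n\to0$, then (3.3) and (S2) give (2.1) with $\psi=\tilde\ell/\mathbb P(\Delta=1)$. The efficiency is therefore one.

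For (3.4), shift $f$ so that the minimizing $c$ is zero. Then $|f-f_0|\le2\log\kappa$ on the sample. Up to a constant depending on $\kappa$, the difference $|w_l(f)-w_l|$ is bounded by the average of $|f-f_0|$ over $\mathcal R_l$ plus its average over the window.

The risk sets are nested with distinct sizes. Hardy's inequality therefore bounds the sum of the squared first averages by $4\sum_i(f-f_0)^2(X_i)$. Jensen's inequality bounds the sum of the squared second averages by $\sum_i(f-f_0)^2(X_i)$. ∎

### S2.2 Proof of Theorem 2

**The mean update.** With $\theta_a=\theta_0+a(\theta-\theta_0)$, write $U_n^w(\theta)=Z_n(\theta)-A_n(\theta)(\theta-\theta_0)$, where
$$Z_n(\theta)=\frac1n\sum_lw_l(f_\theta)\{h_\theta(X_{(l)})-\mathsf E_{l,\theta_0}h_\theta\},$$
$$A_n(\theta)=\frac1n\sum_lw_l(f_\theta)\int_0^1\mathsf{Cov}_{l,\theta_a}(h_\theta,h_{\theta_a})\,da .$$

By (S1) and (A3), every partial derivative of $nZ_n$ is a sum of at most $n$ bounded martingale differences. Each derivative of $Z_n$ thus has second moment $O(1/n)$, uniformly on a ball containing $\Theta$. The Sobolev embedding, using derivatives up to order $p+1$, gives $\sup_\Theta\|\nabla Z_n\|=O_p(n^{-1/2})$.

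Theorem 1 gives
$$Z_n(\theta_0)-U_n(\theta_0)=O_p(\varrho_n/\sqrt n),\qquad A_n(\theta_0)-\hat I=O_p(\varrho_n).$$
Also, $A_n$ is Lipschitz with a deterministic constant.

There is $\mu>0$ such that, with probability tending to one, $v^\top A_n(\theta)v\ge2\mu\|v\|^2$ for all $v$ and all $\theta\in\Theta$. On a small ball this follows from the preceding facts and (S2). In the linear case, the weights with $l>b$ are bounded below on $\Theta$. So are the ratios of the risk-set probabilities at $\theta_a$ to those at $\theta_0$. Hence $A_n(\theta)\succeq c\hat I-O(b/n)$ for some $c>0$.

Put $\theta^\circ=\theta_0+\hat I^{-1}U_n(\theta_0)$. Then
$$U_n^w(\theta)+A_n(\theta)(\theta-\theta^\circ)=Z_n(\theta)-U_n(\theta_0)+\{\hat I-A_n(\theta)\}(\theta^\circ-\theta_0).$$
Uniformly on $\Theta$, the right side is $O_p(n^{-1/2})(\varrho_n+\|\theta-\theta^\circ\|)$. Thus there is $\eta_n=O_p(\varrho_n/\sqrt n)$ such that, with probability tending to one, $\theta^\circ\in\Theta$ and
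$$\langle U_n^w(\theta),\theta-\theta^\circ\rangle\le-\mu\|\theta-\theta^\circ\|^2+\eta_n\|\theta-\theta^\circ\|\quad\text{for all }\theta\in\Theta.\tag{S3}$$

The same argument applies with all weights equal to one. First-order optimality gives $\langle U_n(\tilde\theta_n),\tilde\theta_n-\theta^\circ\rangle\ge0$, so $\|\tilde\theta_n-\theta^\circ\|=O_p(\varrho_n/\sqrt n)$.

**The iterates.** Condition on a dataset satisfying (S3) with $d>b$. Let $a_t$ be the conditional mean of $\|\hat\theta_t-\theta^\circ\|^2$. Let $K_0$ bound the norm of the update direction, and put $\nu=n/(d-b)\ge1$. Projection is nonexpansive, so
$$a_{t+1}\le a_t-\nu\mu\gamma_t(a_t-\eta_n^2/\mu^2)+K_0^2\gamma_t^2.$$

Let $a_t'=(a_t-\eta_n^2/\mu^2)_+$ and $t_0=\lceil\nu\mu C\rceil=O_p(1)$. For $t\ge t_0$,
$$a_{t+1}'\le(1-2/t)a_t'+K_0^2C^2/t^2.$$
Induction gives $a_t'\le\max\{K_0^2C^2,\ t_0\operatorname{diam}(\Theta)^2\}/t$ for all $t$. This proves the rate, and (S2) gives the limit law. ∎

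### S2.3 Proof of Theorem 3

**Attainment.** Draw $l$ uniformly from $\{1,\dots,d\}$ and $j$ uniformly from $\mathcal R_l$, and use the direction $e^{\theta X_j}(X_{(l)}-X_j)$. Its mean is a partial likelihood score with predictable weights $z_l$. At $\theta_0$ these converge uniformly to $z(u)=\mathbb E[e^{\theta_0X}\mid T\ge u]$.

The martingale isometry gives (2.1) with $\psi$ proportional to $\int z(X-\bar h)\,dM$. Since $\sup z/\inf z\le\kappa$, Lemma 1(a) gives efficiency at least $4\kappa/(1+\kappa)^2$.

For the converse we may assume $\kappa>1$. Replacing $X$ by $1-X$ if necessary and rescaling time, take $\theta_0>0$ and $\tau=3$.

**Laws with identical outcomes.** Let $X$ be binary, $J_1=(0,1)$ and $J_2=(2,3)$. Fix $\eta\in(0,1/2)$, and put $\alpha_1=1/2$, $\alpha_2=\eta/8$ and $\varepsilon=\eta\alpha_2/2$. For $q_k\in[\eta,1-\eta]$ and $\pi_k\in(0,1)$, define a law by the following table. Times are uniform within each interval.

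| Outcome | Probability | $\mathbb P(X=1\mid T,\Delta)$ |
|---|---|---|
| event in $J_k$ | $\varepsilon$ | $\pi_k$ |
| censored in $J_k$ | $\alpha_k-\varepsilon$ | $(\alpha_kq_k-\varepsilon\pi_k)/(\alpha_k-\varepsilon)$ |
| censored in $(1,2)$ | $\alpha_1-2\alpha_2$ | $(\alpha_1q_1-2\alpha_2q_2)/(\alpha_1-2\alpha_2)$ |
| censored at $3$ | $\alpha_2$ | $q_2$ |

The last column lies in $(0,1)$ and is affine in $\xi=(\pi_1,q_1,\pi_2,q_2)$. The law of $O$ does not depend on $\xi$. Throughout $J_k$, the proportion with $X=1$ among those at risk is $q_k$.

Introduce the affine coordinates
$$z_k=1+(\kappa-1)q_k,\qquad y_k=1-\pi_k+\pi_k/\kappa.$$
The event hazard ratio on $J_k$ equals $\kappa$ exactly when $z_ky_k=1$. Let $S$ be the set where this holds for both $k$. Each $\xi\in S$ gives a member of $\mathcal P$: take $T^*$ and $C^*$ conditionally independent with the corresponding cause-specific hazards.

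**A limiting quadratic.** Fix a regular rule of size two. Given $O$, $G_n(\theta_0)$ is a multilinear polynomial of degree at most two in the independent bits $X_i$. Hence $\Psi_n(\xi)=\mathbb E_\xi[G_n(\theta_0)\mid O]$ is a polynomial of degree at most two in $\xi$.

Fix $\xi\in S$. Since $X$ is binary, $\psi=\int W_\xi(u)\{X-\bar h(u)\}\,dM$ for some function $W_\xi$. Let $R_n=G_n(\theta_0)-n^{-1}\sum_i\psi(D_i)$. Lemma 2 gives $n\mathbb E_\xi[R_n^2\mid O]\to^p0$, and consequently $\Psi_n(\xi)\to^p0$.

The conditional score for $\xi$ given $O$ has variance $O(n)$. By Cauchy–Schwarz, $R_n$ contributes $o_p(1)$ to $\nabla\Psi_n(\xi)$. Therefore
$$\nabla\Psi_n(\xi)\to^p\mathbb E\big[\{\psi(1,O_1)-\psi(0,O_1)\}\,\nabla_\xi\mathbb P_\xi(X_1=1\mid O_1)\big].$$
Because $\psi(x,u,1)-\psi(x,u,0)=W_\xi(u)\{x-\bar h(u)\}$, the $\pi_k$-coordinate of this limit is $\varepsilon\int_{J_k}W_\xi$.

Apply Lemma 3 to $(\Psi_n,\nabla\Psi_n)$ on $S$. The limits are the value and gradient of a single quadratic $\Psi$, which vanishes on $S$. Apart from $z_1y_1$ and $z_2y_2$, the monomials of degree at most two in $(z_1,y_1,z_2,y_2)$ restrict on $S$ to distinct Laurent monomials in $(z_1,z_2)$. So $\Psi$ is a linear combination of $z_1y_1-1$ and $z_2y_2-1$. Differentiating in $\pi_k$ gives constants $c_1,c_2$ such that
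$$\int_{J_k}W_\xi(u)\,du=c_kz_k\quad\text{for all }\xi\in S.$$

**The least favorable law.** On $J_k$ we have $dI=\varepsilon v_k\,du$, where $v_k=\pi_k(1-\pi_k)$. If $c_1=c_2=0$, the efficiency is zero. Otherwise Jensen's inequality gives
$$\operatorname{eff}\le\frac{(\sum_kv_kc_kz_k)^2}{(\sum_kv_k)(\sum_kv_kc_k^2z_k^2)}.$$

On $S$, both $z_k$ and $v_k$ are functions of $q_k$. Choose $q_-$ near $0$ and $q_+$ near $1$ with $v(q_-)=\kappa v(q_+)$. Run the construction with $\eta\le\min(q_-,1-q_+)$. Assign $q_+$ to the interval with the larger $|c_k|$, and $q_-$ to the other. The bound becomes
$$\frac{(1+\kappa x)^2}{(1+\kappa)(1+\kappa x^2)}\quad\text{for some }|x|\le z(q_-)/z(q_+).$$
As $q_-\to0$ and $q_+\to1$, the bound on $|x|$ tends to $1/\kappa$. The displayed function is continuous, increases on $[-1/\kappa,1/\kappa]$, and equals $4\kappa/(1+\kappa)^2$ at $x=1/\kappa$. ∎

### S2.4 Proof of Theorem 4

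**Laws with identical outcomes.** Take $\tau=1$ and $X=(V,\sigma)$, where $V\in[0,1]$ and $\sigma$ is an independent uniform sign. For a density $q$ on $[0,1]$, put
$$z=\int e^vq(v)\,dv,\qquad\pi(v)=e^vq(v)/z,\qquad y=\int v\pi(v)\,dv.$$
Let $\varepsilon=1/8$, and use the following three outcome types.

- With probability $1/8$, there is an event at a uniform time, and $V$ has density $\pi$.
- With probability $3/8$, there is censoring at a uniform time, and $V$ has density $(4q-\pi)/3$.
- With probability $1/2$, there is censoring at time $1$, and $V$ has density $q$.

These are densities because $\pi\le3q$. The density of $V$ in every risk set is $q$. The law is thus a Cox law with $\theta_0=(1,0)^\top$. Its cumulative baseline hazard is $\bar\Lambda/z$, where $\bar\Lambda(u)=\int_0^u\varepsilon(1-a/2)^{-1}da$ does not depend on $q$.

Choose continuous functions $b_1,b_2$ that integrate to zero and are dual to $e^v$ and $ve^v$. The family $q=1+\xi_1b_1+\xi_2b_2$ is then affine in $(z,zy)$. Restrict $(z,y)$ to a small closed rectangle $S$, with nonempty interior, on which $q\ge1/2$.

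Fix a regular loss rule. Let $L_n(V_1,\dots,V_n)$ be its loss averaged over batches. Each conditional density above is a linear combination of $z^iy^j$ with $|i|\le1$ and $0\le j\le1$. Hence
$$\Phi_n(z,y):=\mathbb E_{z,y}[L_n\mid O]\in\mathcal V_s:=\operatorname{span}\{z^iy^j:|i|\le s,\ 0\le j\le s\}.$$

**Consequences of high efficiency.** Suppose $\operatorname{eff}\ge\beta>0$ throughout $S$, and put $\omega=(1/\beta-1)^{1/2}$. Fix a point of $S$.

The first coordinate of $G_n(\theta_0)$ does not involve the signs, and the second is $-\sum_i\sigma_i\partial_iL_n$. Reversing all signs in (2.1) shows that $\psi_1$ is even in $\sigma$ and that $\psi_2=\sigma\chi(V,T,\Delta)$ for some $\chi$. Likewise $\tilde\ell_1$ is even and $\tilde\ell_2=\sigma M$, where $M=\Delta-e^V\bar\Lambda(T)/z$ and $\mathbb EM^2=\varepsilon$.

The matrices $H$, $\Omega$ and $I$ are therefore diagonal. Projecting $\chi$ onto $M$ gives a number $c=c(z,y)\ne0$ with
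$$\|\chi-cM\|_2\le|c|\,\omega\sqrt\varepsilon.\tag{S4}$$

Apply Lemma 2 to the signs, conditionally on all other variables. It gives $n\sum_i(\partial_iL_n+\chi_i/n)^2\to^p0$, where $\chi_i=\chi(V_i,O_i)$. By Cauchy–Schwarz,
$$\sum_i|\partial_iL_n+\chi_i/n|\to^p0.\tag{S5}$$

**The gradient of the expected loss.** Generate each $V_i$ by applying its conditional quantile function to an independent uniform variable. The conditional densities are continuous, bounded below, and smooth in $(z,y)$. Hence the derivative $\dot V_i$ with respect to either parameter is bounded uniformly on $S$. We have
$$\dot\Phi_n=\mathbb E\Big[\sum_i\dot V_i\,\partial_iL_n\Bigm|O\Big].$$
By (S5), the inner sum tends in probability to $-\mathbb E[\dot V\chi]$. It is bounded by the gradient assumption on loss rules, so it converges in $L^1$. Thus $\dot\Phi_n\to^p-\mathbb E[\dot V\chi]$. By Lemma 3, these limits form the gradient of some $\Phi\in\mathcal V_s$.

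Differentiating $\mathbb E[V\Delta]=\varepsilon y$ and $\mathbb E[e^V\bar\Lambda(T)]=\varepsilon z$ gives $\mathbb E[\dot VM]=\varepsilon(\dot y-\dot z/z)$. Together with (S4), this yields a constant $K$, depending only on the family, such that
$$|\partial_y\Phi+c\varepsilon|\le K|c|\omega,\qquad|z\partial_z\Phi-c\varepsilon|\le K|c|\omega.$$
If $K\omega\le\varepsilon/2$, then $\partial_y\Phi$ is nowhere zero and
$$|(\partial_y+z\partial_z)\Phi|\le(4K\omega/\varepsilon)\,|\partial_y\Phi|\quad\text{on }S.\tag{S6}$$

**The obstruction.** Suppose $\sum_iz^i\varphi_i(y)\in\mathcal V_s$ is annihilated by $\partial_y+z\partial_z$. Then $\varphi_i'+i\varphi_i=0$ for each $i$. Since the $\varphi_i$ are polynomials, $\varphi_i=0$ for $i\ne0$ and $\varphi_0$ is constant.

The operator is thus injective on $\mathcal V_s$ modulo constants. By finite dimensionality, there is $K_s$ such that
$$\sup_S|\partial_y\Phi|\le K_s\sup_S|(\partial_y+z\partial_z)\Phi|\quad\text{for all }\Phi\in\mathcal V_s.$$
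Comparison with (S6) gives $\omega\ge\min\{\varepsilon/(2K),\ \varepsilon/(4KK_s)\}$. This bounds $\beta$ away from one by an amount depending only on $s$. ∎

### S2.5 Proof of Theorem 5

**Attainment in (4.2).** Put
$$Q=\mathsf T_{s-1}\Big(\frac{1+\delta}{1-\delta}\Big)=\cosh\{2(s-1)\operatorname{artanh}\sqrt\delta\},\qquad W(m)=1-\frac1Q\,\mathsf T_{s-1}\Big(\frac{1+\delta-2m}{1-\delta}\Big).$$
This polynomial has degree $s-1$ and vanishes at zero. Hence $W=\sum_kc_kW_k$, with $W_k$ as in Lemma 4. Take $g=\sum_kc_kg_k$.

On $[\delta,1]$ we have $|W-1|\le1/Q$, and Lemma 4 gives $s\mathbb V[g]\preceq2\|c\|_1^2I$. By Lemma 1(a), uniformly on $\mathcal P_\delta$,
$$\frac1{\operatorname{eff}_E}\le\frac1{1-Q^{-2}}+\frac{2\|c\|_1^2}{E(1-1/Q)^2}.$$
The second term vanishes as $E\to\infty$, and $1-Q^{-2}$ is the right side of (4.2).

**Attainment in (4.1).** Let $\ell=\min\{s-1,\,1+\lfloor\log_{36}E\rfloor\}$ and $q=\lfloor(s-1)/\ell\rfloor$. Write $y=1-(1-m)^q=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and set
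$$W=\frac1\ell\sum_{j=1}^\ell\sin^2(j\vartheta)=\frac1{2\ell}\sum_{j=1}^\ell\big[1-\mathsf T_j\{2(1-m)^q-1\}\big].$$

We claim that
$$\min(1,\ell^2y)/200\le W\le1.\tag{S7}$$
If $\ell\sin\vartheta\ge2$, summing the cosines gives $W\ge\frac12-(2\ell\sin\vartheta)^{-1}\ge\frac14$. Otherwise let $j_0=\max(1,\lfloor\ell/2\rfloor)\ge\ell/3$. For $j\le j_0$ we have $j\vartheta\le\pi/2$, and hence $\sin j\vartheta\ge2j\vartheta/\pi$. These terms alone give $W\ge4\ell^2y/(81\pi^2)$, proving (S7).

The coefficients of $\mathsf T_j(2x-1)$ alternate in sign, so their absolute sum is $\mathsf T_j(3)\le6^j$. Therefore $W=\sum_{k=1}^\ell c_kW_{kq}$ with $\|c\|_1\le6^\ell$. Also $W_{kq}\le\min(1,\ell y)\le200W$.

For $g=\sum_kc_kg_{kq}$, Lemma 4 and Cauchy–Schwarz give
$$\mathbb V[\psi]\preceq H,\qquad s\mathbb V[g]\preceq400\cdot36^\ell H.$$
Since $36^\ell\le36E$, we have $\Omega_E\preceq14401\,H$. The efficiency is thus at least $\min_{[\delta,1]}W/14401$.

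On $[\delta,1]$ we have $y\ge\frac12\min(1,q\delta)$. Moreover $\ell q\ge s/4$ and $\ell\asymp\min(s,\log2E)$. Now (S7) gives the lower bound in (4.1).

**Upper bound in (4.2).** Let $E$ be finite, and suppose a kernel has worst-case efficiency $\beta>0$. Take $\delta'$, $W$ and $V$ from Lemma 5. By Lemma 1(b), $W$ has constant strict sign on $[\delta',1]$. Rescale so that its maximum there is $1$, and let $w>0$ be its minimum. The same lemma gives $\beta\le4w/(1+w)^2$.

The polynomial $1-2W/(1+w)$ equals $1$ at zero and is bounded in absolute value by $(1-w)/(1+w)$ on $[\delta',1]$. The extremal property of Chebyshev polynomials gives
$$\frac{1-w}{1+w}\ge1\Big/\mathsf T_{s-1}\Big(\frac{1+\delta'}{1-\delta'}\Big).$$
Consequently
$$\max(\beta,w)\le\frac{4w}{(1+w)^2}\le\tanh^2\{2(s-1)\operatorname{artanh}\sqrt{\delta'}\}.\tag{S8}$$
Letting $\delta'\downarrow\delta$ completes the proof of (4.2).

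**Upper bound in (4.1).** The bound is trivial for $\delta\ge1/2$, so take $\delta'\le1/2$. Then (S8) gives $\max(\beta,w)\le8\delta's^2$.

In (S9) below, put mass $w$ at an arbitrary $m$ and the remaining mass at a minimizer of $W$. This gives $\beta wV(m)/E\le4w^2$. Thus $V\le Ex$ on $[\delta',1]$, where $x=4w/\beta\ge1$.

Let $L=\log(2Ex)$. If $L\le s$, Lemma 6 gives $w\le256\delta'sL$. If $L>s$, the same inequality follows from $w\le8\delta's^2$. Therefore
$$\beta=\frac{4w}x\le1024\,\delta's\,\frac{\log(2Ex)}x\le2048\,\delta's\log2E.$$
Combine this with $\beta\le\min(1,8\delta's^2)$, and let $\delta'\downarrow\delta$. ∎

## S3 Technical Lemmas and Proof

### S3.1 Weighted Scores

The first lemma is the Kantorovich inequality and its converse.

**Lemma 1.** *(a) Suppose $\psi=\int W(u)(h-\bar h)\,dM$ with $0<w_-\le W\le w_+$. Then the efficiency (2.2) is at least $4w_-w_+/(w_-+w_+)^2$.*

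*(b) Suppose $\beta>0$, $(a,a')\ne(0,0)$, and*
$$\beta\{\lambda a^2+(1-\lambda)a'^2\}\le\{\lambda a+(1-\lambda)a'\}^2\quad\text{for all }\lambda\in[0,1].$$
*Then $aa'>0$ and $\beta\le4aa'/(a+a')^2$.*

*Proof.* (a) Change coordinates so that $I$ is the identity. Then $H=\int W\,dI$ and
$$\Omega=\int W^2dI\preceq(w_-+w_+)H-w_-w_+I.$$
Multiply on both sides by $H^{-1}$. The result follows because $(w_-+w_+)x-w_-w_+x^2\le(w_-+w_+)^2/(4w_-w_+)$ for all real $x$.

(b) If $aa'<0$, some $\lambda$ makes the right side zero. If exactly one of the two numbers is zero, let the mass on the other tend to zero. Both cases contradict $\beta>0$. Finally take $\lambda=a'/(a+a')$. ∎

### S3.2 Limits of Low-Degree Functions

**Lemma 2.** *Suppose that, given a $\sigma$-field $\mathcal G_n$, $R_n$ is a polynomial of degree at most two in independent two-valued variables. Suppose each value has conditional probability at least a fixed $\lambda>0$. If $R_n\to^p0$, then $\mathbb E[R_n^2\mid\mathcal G_n]\to^p0$.*

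*Proof.* Hypercontractivity on finite product spaces (O'Donnell, 2014, Chapter 10) gives
$$\mathbb E[R_n^4\mid\mathcal G_n]\le(9/\lambda)^2\,\mathbb E[R_n^2\mid\mathcal G_n]^2.$$
By the Paley–Zygmund inequality, $R_n^2$ is at least half its conditional mean with conditional probability at least $\lambda^2/324$. The conclusion follows. ∎

**Lemma 3.** *Let $\mathcal V$ be a finite-dimensional space of vector-valued functions on a set $S$. Suppose random $F_n\in\mathcal V$ converge in probability at each point of $S$ to a deterministic $F$. Then $F\in\mathcal V$.*

*Proof.* Coordinate evaluations span the dual of $\mathcal V$, so finitely many form a basis of it. Hence $F_n$ converges in probability in $\mathcal V$, and its limit agrees with $F$ at each point. ∎

### S3.3 Kernels with Polynomial Weights

**Lemma 4.** *For $1\le k\le s-1$, let $W_k(m)=1-(1-m)^k$. There is a kernel $g_k$ with*
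$$\psi=\int W_k\{m(u)\}(X-\bar h)\,dM,\qquad s\mathbb V[g_k]\preceq2\int W_k\{m(u)\}\,dI(u).$$

*Proof.* We define the kernel at $\theta_0$; the same formula applies at every $\theta$. Let $a_i(u)=Y_i(u)r(X_i)\in[0,1]$. The intensity of $N_i$ is $a_i\lambda$, where $\lambda=\lambda_0\max e^{f_0}$. For $i\ne j$, set
$$\omega_{ij}=\frac1{s-1}\sum_{v=0}^{k-1}\ \operatorname*{ave}_{A\subset\{1,\dots,s\}\setminus\{i,j\},\ |A|=v}\ \prod_{l\in A}(1-a_l).$$
Define
$$\phi_i=\sum_{j\ne i}a_j\omega_{ij}(X_i-X_j),\qquad g_k=\frac1s\sum_i\int\phi_i\,dN_i.$$

The weight $\omega_{ij}$ is nonnegative, symmetric in $(i,j)$ and independent of $(D_i,D_j)$. Its mean is $W_k(m)/\{(s-1)m\}$. Also $\sum_{j\ne i}a_j\omega_{ij}\le1$. To see this, average the identity
$$\sum_{v=1}^ka_{j_v}\prod_{l<v}(1-a_{j_l})=1-\prod_{v=1}^k(1-a_{j_v})$$
over ordered lists of $k$ distinct subjects other than $i$.

Symmetry gives $\sum_ia_i\phi_i=0$. Thus $sg_k=\sum_i\int\phi_i\,dM_i$, which has mean zero. Given $D_1$, the terms with $i\ne1$ remain martingales with mean zero. Moreover $\mathbb E[\phi_1(u)\mid D_1]=W_k(m)(X_1-\bar h)$. This identifies $\psi$.

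Finally, Cauchy–Schwarz gives $\phi_1^{\otimes2}\preceq\sum_{j\ne1}a_j\omega_{1j}(X_1-X_j)^{\otimes2}$. The variance bound follows from
$$s\mathbb V[g_k]=\int\mathbb E[a_1\phi_1^{\otimes2}]\lambda\,du,\qquad\mathbb E[a_1a_2(X_1-X_2)^{\otimes2}]\lambda\,du=2m\,dI(u).\qquad∎$$

### S3.4 Reduction of an Arbitrary Kernel to a Polynomial

Fix $\delta'$ and an array $\bar a=(\bar a_{ijl})_{i+j+l=s-1}$. Let $\mathbb E_m$ denote expectation when $(i,j,l)$ is multinomial with $s-1$ trials and probabilities $(1-m,\ m-\delta',\ \delta')$. Then
$$W(m)=\mathbb E_m\bar a,\qquad V(m)=\mathbb E_m\bar a^2$$
are polynomials in $m$ of degree at most $s-1$.

**Lemma 5.** *Let $p=1$ and $E<\infty$, and suppose $\operatorname{eff}_E(g,P)\ge\beta>0$ on $\mathcal P_\delta$. There is an array $\bar a$ with the following properties for all but finitely many $\delta'\in(\delta,1)$. First, $W(0)=0$ and $W(1)\ne0$. Second, every probability measure $\nu$ on at most two points of $[\delta',1]$ satisfies*
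$$\beta\max\Big\{\int W^2d\nu,\ \frac1E\int V\,d\nu\Big\}\le\Big(\int W\,d\nu\Big)^2.\tag{S9}$$

*Proof.* By reflecting $X$, assume $r(0)=1$ and $r(1)=\rho\le1$.

Hoeffding's variance inequality $s\mathbb V[g]\ge\mathbb V[\psi]$ implies
$$\Omega_E\ge\max\{\mathbb V[\psi],\ s\mathbb V[g]/E\}.$$
Unbiasedness makes $\psi$ orthogonal to the baseline-hazard score $\int\bar h\,dM$. Hence
$$H=\mathbb E[\psi XM(\tau)]=\mathbb E[gZ],\qquad Z=\sum_{i\le s}X_iM_i(\tau).$$

**Step 1: rare events and rare exposure.** Fix $0<u_1<u_2<\dots<\tau$. Put $u_\infty=\tau$ and $J_k=(u_k,u_{k+1})$. Consider the following laws.

- $X$ is Bernoulli$(\eta)$, and subjects with $X=1$ have $C^*=\tau$.
- Subjects with $X=0$ have $C^*=u_c$ with probability $\gamma_c$. Here $\gamma$ has finite support in $\mathbb N\cup\{\infty\}$ and $\gamma_\infty>\delta$.
- The baseline hazard is $\varepsilon\nu_k/|J_k|$ on $J_k$ and zero elsewhere, where $\nu$ is a finitely supported probability vector.

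These laws belong to $\mathcal P_\delta$ for small $\varepsilon,\eta>0$. Write $m_k=\sum_{c>k}\gamma_c$, including $c=\infty$. Denote the censored records by $\mathsf C_c=(0,u_c,0)$ and $\mathsf C^+=(1,\tau,0)$.

Letting $\varepsilon\to0$ in $\mathbb Eg=0$ shows that $g$ has mean zero under an open set of multinomial laws on censored records. That mean is a homogeneous polynomial whose coefficients are positive multiples of the values of $g$. Hence $g=0$ on every batch of such records.

Define the bounded arrays
$$a(k;c_2,\dots,c_s)=\frac s{|J_k|}\int_{J_k}g\big((1,u,1),\mathsf C_{c_2},\dots,\mathsf C_{c_s}\big)\,du,$$
$$a'(k;c_3,\dots,c_s)=\frac s{|J_k|}\int_{J_k}g\big((0,u,1),\mathsf C^+,\mathsf C_{c_3},\dots,\mathsf C_{c_s}\big)\,du.$$
Let $A_k$, $B_k$ and $A_k'$ be the means of $a$, $a^2$ and $a'$ when the $c_j$ are i.i.d. with law $\gamma$.

Let $\varepsilon,\eta\to0$. Since $\psi(\mathsf C^+)=O(\varepsilon)$,
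$$\frac I{\varepsilon\eta\rho}\to1,\qquad\frac H{\varepsilon\eta\rho}\to\sum_k\nu_kA_k.$$
Let $\mathcal A$ be the event that the batch consists of one case with $X=1$ and $s-1$ censored subjects with $X=0$. Restrict $\mathbb E\psi^2$ to $\{X=1,\Delta=1\}$, and restrict $\mathbb Eg^2$ to $\mathcal A$. Jensen's inequality on each $J_k$ gives
$$\liminf\frac{\mathbb V[\psi]}{\varepsilon\eta\rho}\ge\sum_k\nu_kA_k^2,\qquad\liminf\frac{s\mathbb V[g]}{\varepsilon\eta\rho}\ge\sum_k\nu_kB_k.$$
From $H^2\ge\beta I\Omega_E$ we conclude that
$$\beta\max\Big\{\sum_k\nu_kA_k^2,\ \frac1E\sum_k\nu_kB_k\Big\}\le\Big(\sum_k\nu_kA_k\Big)^2.\tag{S10}$$

**Step 2: nondegeneracy.** Take $\gamma_\infty=1$ and $\nu_k=1$. Then $\mathbb E[Z^21_{\mathcal A^c}]=O\{\varepsilon\eta(\varepsilon+\eta)\}$.

If $g$ vanished almost everywhere on $\mathcal A$, Cauchy–Schwarz would give $H^2\le\mathbb V[g]\cdot o(\varepsilon\eta)$. As $E$ is finite, the efficiency would tend to zero. So $g$ does not vanish almost everywhere on $\mathcal A$, and $\liminf\Omega_E/(\varepsilon\eta)>0$. The inequality $H^2\ge\beta I\Omega_E$ now forces $A_k\ne0$.

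By (S10) and Lemma 1(b), $|A_k|\ge\beta|A_1|/4$. Therefore
$$\inf_k|a(k;\infty,\dots,\infty)|>0.\tag{S11}$$

**Step 3: a factor $m_k$.** Return to general $\gamma$, with $\nu_k=1$. Let $F_x(\eta)$ be the mean of $sg((x,u,1),D_2,\dots,D_s)$ when $u$ is uniform on $J_k$ and the other records follow the law with $\varepsilon=0$.

Batches without events contribute nothing to $\mathbb Eg$. Its coefficient of $\varepsilon$ therefore gives
$$\eta\rho F_1(\eta)+(1-\eta)m_kF_0(\eta)=0.$$
At $\eta=0$ this yields $F_0(0)=0$, and hence $F_0'(0)=(s-1)A_k'$. Differentiating at zero gives
$$\rho A_k=-(s-1)m_kA_k'.\tag{S12}$$

**Step 4: removing dependence on the actual times.** We use a consequence of the infinite Ramsey theorem and diagonalization. For finitely many bounded functions of increasing integer tuples, there is an infinite $\mathcal N\subset\mathbb N$ on whose tuples each function converges as the smallest entry tends to infinity.

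Apply this to $a$ with distinct finite indices, separately for each order type. Let $\bar a_{ijl}$ be the limit when $i$ censoring indices precede $k$, $j$ finite ones follow $k$, and $l$ equal $\infty$. Treat $a'$ in the same way, along the same $\mathcal N$.

Fix $\delta<\delta'\le m'\le m\le1$, and set $\gamma_\infty=\delta'$. Spread the masses $1-m$, $m-m'$ and $m'-\delta'$ uniformly over three successive runs of elements of $\mathcal N$. Choose $k\in\mathcal N$ between the first two runs and $k'\in\mathcal N$ between the last two. Then $m_k=m$ and $m_{k'}=m'$.

Let the run lengths and all indices tend to infinity. Ties among finite censoring indices have vanishing probability, so
$$(A_k,B_k)\to(W(m),V(m)),\qquad(A_{k'},B_{k'})\to(W(m'),V(m')).$$
Thus (S10) gives (S9).

The limit of $A_k'$ is a polynomial in $m$, so (S12) gives $W(0)=0$. Finally, $W(1)$ is a polynomial in $\delta'$. Its value at $\delta'=1$ is $\bar a_{0,0,s-1}$, which is nonzero by (S11). It therefore has finitely many zeros. ∎

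### S3.5 Growth under a Variance Constraint

**Lemma 6.** *Let $W,V$ be as in Section S3.4, with $\delta'\le1/2$ and $W(0)=0$. Suppose $|W|\le1$ and $V\le e^L$ on $[\delta',1]$, where $\log2\le L\le s$. Then $|W(\delta')|\le256\,\delta'sL$.*

*Proof.* Let $R=L/(4s)\le1/4$ and $m=\delta'+R$. For complex $z$,
$$W(z)=\mathbb E_m\Big[\bar a_{ijl}\Big(\frac{1-z}{1-m}\Big)^i\Big(\frac{z-\delta'}{m-\delta'}\Big)^j\Big].$$
If $|z-\delta'|\le R$, Cauchy–Schwarz gives
$$|W(z)|^2\le V(m)\Big\{1+|z-m|^2\Big(\frac1{1-m}+\frac1R\Big)\Big\}^{s-1}\le e^L(1+8R)^{s-1}\le e^{3L}.$$

The even function $F(\zeta)=W(\delta'+R\zeta^2)$ is thus bounded by $e^{2L}$ on the unit disc and by $1$ on $[-1,1]$. In the upper half-disc, the harmonic measure of the arc is
$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|.$$
The maximum principle for $\log|F|$ gives $|F(\zeta)|\le e^{4L|\zeta|}$.

It follows that $|W|\le3$ on the disc centered at $\delta'$ with radius $R_0=R/(16L^2)=1/(64sL)$. If $\delta'\le R_0$, the Schwarz lemma applied to $W-W(\delta')$ gives
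$$|W(\delta')|=|W(0)-W(\delta')|\le4\delta'/R_0=256\,\delta'sL.$$
If $\delta'>R_0$, the same bound follows from $|W(\delta')|\le1$. ∎
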